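# ONE SIXTH OF THE RANK: A SHARP TRUST-REGION THRESHOLD FOR REACHING A PRUNING MASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust-region pruning approaches a target mask through binary updates, each limited to KL divergence δ. We ask how many updates this takes when their order is chosen optimally. In the Fisher model of the constraint, with rank r and cost at most ε per weight, the answer changes abruptly at **δ = rε/6**. Slightly above this radius, any transition involving up to $e^{cr}$ weights can be completed with a constant times the number of updates that continuous masks need. Slightly below it, a transition that a single update of radius rε/6 would complete can require exponentially many updates in r, even if pruned weights may be revived. The critical radius is smaller than the worst-case cost rε/4 of rounding one continuous mask. We get past that barrier by rounding all intermediate masks against one shared random offset.

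## 1 INTRODUCTION

SCOUT (Anonymous, 2026) prunes a reasoning model by ranking its weights, forming a target mask, and following the ranking for as long as a KL trust region allows. The radius δ is tuned empirically. Its stationarity bound favors small δ, but says nothing about how long the target takes to reach.

For continuous parameters this time is easy to find. Under a quadratic constraint, a transition of total cost D takes $\lceil\sqrt{D/\delta}\,\rceil$ equal steps. A binary mask cannot generally take equal steps. It can, however, combine weights whose effects cancel, and it can prune a weight temporarily and revive it later. This raises a question about the constraint itself: *how large must the trust region be for binary masks to move as fast as continuous ones?*

We determine the answer, including its leading constant. It is not enough for every single weight to fit inside the trust region. In the worst case the radius must hold one sixth of r single-weight costs, where r is the Fisher rank, and any fixed larger fraction suffices. We also determine the worst-case number of updates below the threshold, and show that the same threshold governs paths that never undo a change.

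## 2 RELATED WORK

**Gradual and second-order pruning.** Quadratic models of pruning damage are classical (Hassibi & Stork, 1992), as are gradual schedules (Zhu & Gupta, 2017). Berman et al. (2026) score individual weights by Fisher distance. SCOUT applies the KL constraint of Schulman et al. (2015) to mask transitions. These works propose rankings and schedules, whereas our lower bound covers all of them at fixed weights.

**Rounding sums of vectors.** For vectors in $\mathbb R^r$ of squared norm at most ε, every fractional subset sum lies within $\sqrt{r\varepsilon}/2$ of a true subset sum (Beck, 1983). Rounding points along a segment therefore gives short paths when $\delta\ge(1+\eta)r\varepsilon$. The closest work to ours is that of Ambrus et al. (2016), who study small subset sums of prescribed cardinality and construct non-monotone chains of subsets with small sums. Pinasco (2026) finds the sharp Euclidean constant for the cardinality problem. Our problem prescribes neither the sizes nor the positions of the intermediate subsets, and this freedom changes the constant.

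**Steinitz orderings.** Following Banaszczyk (2012) and Dutta et al. (2026), OpenAI (2026) showed that every zero-sum family has an ordering with partial sums of norm $O(\sqrt{r\varepsilon})$. This gives short monotone paths when δ is a sufficiently large multiple of rε. The regular simplex forces partial sums of squared norm at least rε/4, so even an optimal bound of this kind would not reach our threshold. We know of no earlier sharp result for the present problem.

## 3 METHOD

We first formulate mask reachability (Section 3.1). We then describe how intermediate masks are generated (Section 3.2) and selected (Section 3.3).

### 3.1 Problem Formulation and Approach

Fix weights θ, a current mask m and a target $m^\star$ that differ in n coordinates. Encode an intermediate mask by $z\in\{0,1\}^n$, where $z_i=1$ means that coordinate i has its target value. Let F be the Fisher matrix on the current prefixes, and let $\Theta=\operatorname{diag}(\theta_i(m_i^\star-m_i))$, both restricted to these coordinates. To second order, the KL cost of an update $z\to z'$ is

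$$\|A(z'-z)\|^2,\qquad A^\top A=\tfrac12\Theta F\Theta,\qquad A=[v_1,\dots,v_n]\in\mathbb R^{r\times n}. \tag{1}$$

We take (1) as the definition of *cost*, and return to the exact KL in Section 5. Any upper bound on the Fisher rank can serve as r. Assume $\|v_i\|^2\le\varepsilon$ for all i, and set

$$D=\|A\mathbf 1\|^2,\qquad L=\max\{1,\lceil\sqrt{D/\delta}\,\rceil\}.$$

Let S be the sum of the $\min(r,n)$ largest values $\|v_i\|^2$, so that $S\le r\varepsilon$.

Let $N_\delta$ be the least number of updates of cost at most δ leading from $\mathbf 0$ to $\mathbf 1$. Let $N_\delta^\uparrow$ be the same quantity when no change may be undone. Equivalently, $N_\delta^\uparrow$ is the least number of groups in a partition of the $v_i$ whose group sums all have squared norm at most δ. The triangle inequality gives $L\le N_\delta\le N_\delta^\uparrow$.

### 3.2 Mask Generation

Rounding a number costs 1/4 in squared error at worst, but 1/12 on average. Dithered quantization obtains the average by adding a random offset (Zamir & Feder, 1996). In our setting the offset is far larger than the trust region, and the endpoints of the path cannot be moved.

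We handle both difficulties by making the path periodic. We arrange the weights in random buckets around a circle and construct nested integer vectors $z^j$ with $z^{j+M}=z^j+\mathbf 1$. Each $Az^j$ lies within about $\sqrt{S/12}$ of one randomly translated line. Subtracting any one of the $z^j$ turns a period into a path from $\mathbf 0$ to $\mathbf 1$, and the shared offset cancels.

### 3.3 Mask Selection

Two rounding errors can point in opposite directions, which makes an update cost about S/3. Many errors cannot all do so. Among many points in a ball of squared radius S/12, some pair has squared distance at most about S/6. A long path therefore has a shortcut. This is the source of the constant $1/6=2\cdot1/12$.

## 4 REACHABILITY ANALYSIS

Fix $\eta\in(0,1/6)$ and $\beta>0$. Below, $r_0,C,c$ are positive constants that depend only on η, and also on β in Theorem 4.1(b). We always assume $r\ge r_0$.

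**Theorem 4.1 (Above the threshold).** *Suppose $\delta\ge S/6+\eta r\varepsilon$, which holds in particular if $\delta\ge(1/6+\eta)r\varepsilon$.*

*(a) If $n\le e^{cr}$, then $L\le N_\delta\le CL$.*

*(b) For every n, $N_\delta^\uparrow\le C(1+n/r)^\beta L$.*

*Proof Sketch.* Repeated halving reduces the problem to families with a short sum and almost no weak Fisher directions. In such a family, each random bucket can fractionally match the shared offset. We show that the fractional coordinates are close enough to uniform for rounding to cost about S/12, except with exponentially small probability. For (a), we deform neighboring solutions into one another and take shortcuts. For (b), we take shortcuts first and recurse on the few groups that remain too costly. Appendix A gives the full proof. □

**Theorem 4.2 (Below the threshold).** *For every $r\le n\le e^{cr}$ there is an instance with $D=r\varepsilon/6$ such that*

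$$N_\delta\ge c\,n/r\qquad\text{for all }\delta\le(1/6-\eta)r\varepsilon .$$

*This order is optimal: every instance satisfies $N_\delta^\uparrow\le C(L+n/r)$ when $\delta\ge\eta r\varepsilon$.*

*Proof Sketch.* We couple many simplices so that they must advance at different integer speeds. An update that completes a fraction t of the transition then pays a rounding cost and a drift cost $t^2r\varepsilon/6$. The rounding cost falls appreciably below rε/6 only near rationals with small denominators. Unless $|t|=O(r/n)$, the drift cost cancels the saving. Appendix B gives the full proof. □

For example, consider transitions with $D\le r\varepsilon$ and $r\le n\le e^{cr}$. The worst-case number of updates is Θ(1) at radius $(1/6+\eta)r\varepsilon$ and Θ(n/r) at radius $(1/6-\eta)r\varepsilon$.

## 5 CONSEQUENCES FOR THE EXACT CONSTRAINT

### 5.1 The obstruction occurs in softmax models

Take r equally likely prompts and one binary output token. Give it logit $\lambda(A(\mathbf 1-z))_a$ on prompt a, so that each mask coordinate prunes one weight of a linear model. As $\lambda\to0$, the exact on-policy KL equals $(1+o(1))\lambda^2\|A(z'-z)\|^2/(8r)$, uniformly over masks. After rescaling, the lower bound of Theorem 4.2 therefore holds for the exact trust region.

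### 5.2 The upper bound tolerates a moving Fisher matrix

On-policy prefixes change as pruning proceeds, and so does F. A local quadratic bound is enough. Write $Q_z$ for the masked model and $\mu^{Q_z}$ for its prefix distribution.

**Corollary 5.1.** *Let $n\le e^{cr}$ and $\delta\ge(1/6+\eta)r\varepsilon$. Let $\mathbf 0=x_0,\dots,x_T=\mathbf 1$ be continuous masks in $[0,1]^n$. For each j, let $A_j\in\mathbb R^{r\times n}$ have squared column norms at most ε and satisfy $\|A_j(x_j-x_{j-1})\|^2\le\delta$. There is $C'=C'(\eta)$ with the following property. Suppose that*

$$\mathrm{KL}_{\mu^{Q_z}}(Q_z\|Q_{z'})\le(1+\eta)\|A_j(z'-z)\|^2$$

*for all binary $z,z'$ within $A_j$-distance $C'\sqrt\delta$ of $x_j$. Then at most $C'T$ binary updates, each of exact on-policy KL at most $(1+\eta)\delta$, reach the target.*

*Proof.* Round each interior $x_j$ to a binary $z_j$ by applying Lemma A.1(ii) to $A_j$ and $A_{j+1}$ stacked. The squared error is at most $r\varepsilon\le6\delta$ in both metrics, so $\|A_j(z_j-z_{j-1})\|\le6\sqrt\delta$. Theorem 4.1(a) joins these masks in at most 6C updates, which stay within $(6C+3)\sqrt\delta$ of $x_j$. Take $C'=6C+3$. □

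## 6 DISCUSSION AND FUTURE WORK

Shrinking a trust region slows continuous parameters smoothly, but it can slow binary masks abruptly. The worst-case transition occurs at one sixth of the rank times the single-weight cost.

Our results concern a fixed target and fixed weights, and interleaved weight training may remove the obstruction. They use exact rank, and their constants are large, so they describe the constraint and do not supply a practical schedule. Two questions remain open: whether an effective rank can replace r, and whether the factor $(1+n/r)^\beta$ can be removed from Theorem 4.1(b).

## A ANALYSIS ABOVE THE THRESHOLD

### A.1 Setup

Rescale so that ε = 1. Then $S\le r$ and $\delta\ge\eta r$. We fix constants in the following order.

1. An integer $k\ge36/\eta$, with $\alpha=1/k$, so large that for all $S\in[0,r]$,
$$\tfrac{2k}{k-1}\big(\sqrt{S/12}+7\sqrt{\alpha r}\big)^2\le S/6+\eta r. \tag{2}$$
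2. The constant $c_0=c_0(\alpha)\le1$ of Lemma A.3, then $\sigma=36/c_0$ and $\tau^2=\sigma^2+\pi/2$.
3. An integer $M\ge k^2$ with $(M/4)^\beta\ge2k^2$. For part (a), take β = 1.
4. Numbers $\kappa,\Lambda>0$ with $\tau^2\kappa+48\tau^6M^4/\Lambda\le\alpha/(10M)$.

Throughout, r is sufficiently large in terms of these constants.

A *box* is a product of integer singletons and intervals $[l,l+1]$ with $l\in\mathbb Z$. We write $[x]$ for the nearest integer vector to x. Let $\phi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. Then $\phi(t)\le\min\{1/4,\operatorname{dist}(t,\mathbb Z)\}$.

For $J\subseteq[n]$, put $V(J)=\sum_{i\in J}v_i$ and $G_J=\sum_{i\in J}v_iv_i^\top$. We call J

- *admissible* if $\|V(J)\|^2\le\delta$;
- *short* if $\|V(J)\|\le3\sqrt r$;
- *small* if $|J|\le\eta r/10$;
- *regular* if the eigenvalues of $G_J$ below Λ sum to at most κr.

Besides Hoeffding's inequality, we use three known inequalities. Here χ is a uniform sign vector and ξ is a standard Gaussian vector.

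- **Convex distance** (Talagrand, 1995). For a nonempty set $\mathcal G$ of sign vectors, $\Pr(\operatorname{dist}(\chi,\operatorname{conv}\mathcal G)>t)\le e^{-t^2/16}/\Pr(\mathcal G)$.
- **Contraction** (Meir & Zhang, 2003). For 1-Lipschitz $\psi_i$ and arbitrary real functions $u,t_i$,
$$\mathbb E\sup_a\Big\{u(a)+\sum_i\chi_i\psi_i(t_i(a))\Big\}\le\mathbb E\sup_a\Big\{u(a)+\sum_i\chi_it_i(a)\Big\}.$$
- **Gaussian Poincaré.** For Lipschitz vector-valued f, $\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2\le\mathbb E\|\nabla f(\xi)\|_F^2$.

### A.2 Lemmas

The first lemma is the standard rounding and halving argument.

**Lemma A.1 (Rounding).**

*(i) For x in a box, some integer point z of that box has $\|A(z-x)\|^2\le\sum_i\phi(x_i)$.*

*(ii) For $x\in[0,1]^n$, some binary z has $\|A(z-x)\|^2\le r/4$.*

*(iii) Suppose $(v_i)_{i\in J}$ spans dimension at most ρ, where $\rho\ge6$, and let $w_i\in[0,1]$. Then J splits into two sets such that, on each, the three quantities $\|V(\cdot)\|$, $\sum w_i$ and cardinality are at most half their values on J, plus $\sqrt\rho$.*

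*Proof.* Independent unbiased rounding has expected cost $\sum_i\phi(x_i)\|v_i\|^2$, which proves (i). For (ii), first move to a vertex of $\{x'\in[0,1]^n:Ax'=Ax\}$. It has at most r fractional coordinates. For (iii), apply (ii), rescaled, to the vectors $(v_i,w_i,1)$ and $x=\mathbf 1/2$. The squared error for either half is at most $3(\rho+2)/4\le\rho$. □

After h rounds of halving, a quantity with initial value X is thus at most $2^{-h}X+2\sqrt\rho$. Define the potential

$$\Psi(J)=\sum_l\min\{\lambda_l(G_J),\Lambda\}=\min_E\Big\{\Lambda\dim E+\sum_{i\in J}\operatorname{dist}(v_i,E)^2\Big\},$$

where E ranges over subspaces. The minimum is attained by the span of the eigenvectors with eigenvalue at least Λ. The potential lies in $[0,\Lambda r]$ and does not increase on passing to subsets.

**Lemma A.2 (Reductions).**

*(i) The set $[n]$ splits into at most 6L sets, each admissible or short.*

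*(ii) A short, small set splits into $O_\eta(1)$ admissible sets.*

*(iii) A short, irregular set splits into two short sets, each with potential lower by at least κr/4.*

*Proof.* For (i), halve with ρ = r until $3L\le2^h<6L$. Every sum then has norm at most $\sqrt\delta/3+2\sqrt r\le\max\{\sqrt\delta,3\sqrt r\}$.

For (ii), use $\rho=\eta r/10$. After $O_\eta(1)$ rounds, every sum has norm at most $3\sqrt\rho\le\sqrt\delta$.

For (iii), halve once with $w_i=\operatorname{dist}(v_i,E)^2$, where E is the minimizer above. These weights sum to more than κr. Evaluating each half at the same E lowers the potential by at least $\kappa r/2-\sqrt r\ge\kappa r/4$. □

Call $x\in\mathbb R^n$ *tame* if both of the following hold:

- at most 5αr of its coordinates lie within α of $\mathbb Z+\frac12$;
- the smallest box containing x contains a point y with
$$\|y-[x]\|_1\le\alpha r,\qquad\|A(y-x)\|^2\le S/12+\alpha r. \tag{3}$$

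**Lemma A.3 (Typical rounding).** *A uniform point in a box of dimension at most $(1+\alpha)r$ is tame with probability at least $1-e^{-c_0r}$, where $c_0>0$ depends only on α.*

*Proof.* Let I be the set of free coordinates and put $\zeta=x-[x]$. The entries $\zeta_i$, $i\in I$, are independent and uniform on $[-\frac12,\frac12]$. Also $\sum_{i\in I}\|v_i\|^2\le S+\alpha r$. By Hoeffding's inequality, except with probability $e^{-\Omega_\alpha(r)}$, the first condition holds and

$$\sum_{i\in I}\zeta_i^2\|v_i\|^2\le S/12+\alpha r/2 .$$

Condition on magnitudes $|\zeta_i|$ with these properties. The signs χ of ζ are still uniform. By Markov's inequality, the set

$$\mathcal G=\{\chi':\|A(\chi'\odot|\zeta|)\|^2\le S/12+\alpha r\}$$

has probability at least α. By the convex distance inequality, except with probability $\alpha^{-1}e^{-\alpha^2r/16}$, some $\bar\chi\in\operatorname{conv}\mathcal G$ has $\|\bar\chi-\chi\|\le\alpha\sqrt r$.

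Put $y=x-\bar\chi\odot|\zeta|$. This point lies in the box because $|y_i-x_i|\le|\zeta_i|$. Convexity gives the second bound in (3). Cauchy–Schwarz gives $\|y-[x]\|_1\le\frac12\sqrt{2r}\,\alpha\sqrt r\le\alpha r$. □

In Lemmas A.4–A.6, we assume that the whole index set $[n]$ is short, regular and not small. In particular, n is large. Let $P_A$ be the orthogonal projection onto the row space of A, and set

$$\omega=n^{2k+2},\qquad\gamma=\frac1{n^2\omega},\qquad W=A^\top A+\gamma\,\mathrm{Id},\qquad\Sigma=\sigma^2P_A+\omega^2(\mathrm{Id}-P_A).$$

The shared offset is $g\sim\mathcal N(0,\Sigma)$. By Markov's inequality, the event

$$\mathcal E=\{\|\Sigma^{-1}g\|\le5\sqrt r/\sigma,\ \ \|g\|\le n\omega\}$$

has probability at least 0.9.

**Lemma A.4 (Gaussian projections are tame).** *Fix a box B and a vector h. Let x minimize $\frac12\|x-g\|_W^2+\langle h,x\rangle$ over B. Then $\Pr(\mathcal E\text{ holds and }x\text{ is not tame})\le2e^{-c_0r/2}$.*

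*Proof.* We first bound the number of fractional coordinates. Put $p=\lceil\alpha r\rceil$ and fix a set I of r + p coordinates. Choose p orthonormal vectors u in $\ker A$ supported on I. If all coordinates of x in I are fractional, stationarity gives

$$\langle u,g\rangle=\langle u,x\rangle+\langle u,h\rangle/\gamma$$

for each u. As x ranges over B, the right side stays in a fixed interval of length at most $\sqrt n$. The left sides are independent $\mathcal N(0,\omega^2)$ variables. By a union bound over I, the probability of more than $(1+\alpha)r$ fractional coordinates is at most

$$n^{r+p}(\sqrt n/\omega)^p\le n^{r-2kp}\le n^{-r}.$$

Now fix a face $\mathcal F$ of B of dimension at most $(1+\alpha)r$, with normal cone $N_{\mathcal F}$. The minimizer lies in its relative interior exactly when

$$g=x+\nu,\qquad x\in\operatorname{relint}\mathcal F,\qquad\nu\in W^{-1}(h+N_{\mathcal F}).$$

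The last two sets have complementary, W-orthogonal directions, so $(x,\nu)\mapsto g$ is an affine change of variables. Conditionally on $\mathcal F$ and ν, the density of x is therefore proportional to the Gaussian density at $x+\nu$.

The fiber $\nu+\mathcal F$ has diameter at most $\sqrt{2r}$. If it contains a point of $\mathcal E$, the log-density on the fiber differs from its value at that point by at most $5\sqrt2\,r/\sigma+r/\sigma^2\le9r/\sigma$. The conditional density is then at most $e^{18r/\sigma}=e^{c_0r/2}$ times the uniform density. Apply Lemma A.3 and average over $\mathcal F$ and ν. □

Give the coordinates independent uniform labels $\ell_i\in\{1,\dots,M\}$, independent of g. For $1\le j\le M$, define

$$B_j=\{x\in[0,1]^n:\ x_i=1\text{ if }\ell_i<j,\ \ x_i=0\text{ if }\ell_i>j\}.$$

Extend this to all integers j by $B_{j+M}=B_j+\mathbf 1$. If $j<j'$, every point of $B_j$ is coordinatewise at most every point of $B_{j'}$. Let $U_j$ be the smallest box containing $B_j\cup B_{j+1}$, and put

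$$s_j=(j-\tfrac12)/M,\qquad b_j=A(g+s_j\mathbf 1).$$

Since $[n]$ is short, $\|b_{j+1}-b_j\|\le3\sqrt r/M$.

**Lemma A.5 (Every bucket matches the offset).** *With probability at least 0.9, $\operatorname{dist}(b_j,AB_j)^2\le\alpha r$ for all j.*

*Proof.* Fix $1\le j\le M$ and write $t_i=\langle a,v_i\rangle$. The support function of $AB_j$ at a is $\sum_if_i(t_i)$, where

$$f_i(t)=t\,1_{\ell_i<j}+t_+1_{\ell_i=j},\qquad\mathbb Ef_i(t)=s_jt+p|t|,\qquad p=\tfrac1{2M}.$$

By convex duality,

$$\tfrac12\operatorname{dist}(b_j,AB_j)^2=\sup_a\Big\{\langle a,Ag\rangle+\sum_i(\mathbb Ef_i-f_i)(t_i)-p\sum_i|t_i|-\tfrac12\|a\|^2\Big\}.$$

We bound the expectation in three steps. By Jensen's inequality and symmetry, we may replace $\mathbb Ef_i-f_i$ by $\chi_i(f_i'-f_i)$, where $f_i'$ is an independent copy. Both functions have slopes in $[0,1]$, so their difference is 1-Lipschitz, and contraction replaces this term by $\chi_it_i$. Jensen's inequality then replaces $\chi_i$ by $\sqrt{\pi/2}\,\xi_i$. Since $Ag\sim\mathcal N(0,\sigma^2AA^\top)$, duality gives

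$$\mathbb E\operatorname{dist}(b_j,AB_j)^2\le\mathbb E\operatorname{dist}\big(\tau A\xi,\ A[-p,p]^n\big)^2. \tag{4}$$

Let Π project onto the eigenvectors of $A^\top A$ with eigenvalue at least Λ. Then $\Pi\preceq A^\top A/\Lambda$, so $\Pi_{ii}\le1/\Lambda$ and $\sum_i\Pi_{ii}^2\le r/\Lambda$. In (4), use the point obtained by clipping $\tau\Pi\xi$ to $[-p,p]^n$. The error is

$$\tau A(\mathrm{Id}-\Pi)\xi+A\,\mathrm{soft}(\tau\Pi\xi),\qquad\mathrm{soft}(t)=\operatorname{sign}(t)(|t|-p)_+ .$$

The two terms are independent and centered. By regularity, the first has mean square at most $\tau^2\kappa r$. The Jacobian of the second is $\tau A\Delta\Pi$, where Δ is the diagonal indicator of the clipped coordinates. By the Poincaré inequality and a fourth-moment bound, its mean square is at most

$$\tau^2\sum_i\Pr(|\tau(\Pi\xi)_i|>p)\le3\tau^6p^{-4}\sum_i\Pi_{ii}^2\le48\tau^6M^4r/\Lambda .$$

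Thus (4) is at most $\alpha r/(10M)$. Apply Markov's inequality and a union bound over one period. □

Set $R=\sqrt{S/12}+6\sqrt{\alpha r}$.

**Lemma A.6 (Periodic masks).** *There are an offset g, labels that are each used at most 2n/M times, and integer points $z^j\in B_j$ such that*

$$z^{j+M}=z^j+\mathbf 1,\qquad\|Az^j-b_j\|\le R.$$

*If $n\le e^{cr}$, we can also require that $z^j$ and $z^{j+1}$ be joined by steps of cost at most δ through integer points $z\in U_j$ with $\|Az-b_j\|\le R$.*

*Proof.* Let $d_j(x)$ be the $\ell_1$ distance from x to $B_j$. Both $d_j$ and $d_{j+1}$ are affine on $U_j$. For $1\le j\le M$ and $t\in[0,1]$, put $s=s_j+t/M$ and let $x^{j,t}$ minimize

$$\tfrac12\|x-g-s\mathbf 1\|_W^2+n^3\omega\big[(1-2t)_+d_j(x)+(2t-1)_+d_{j+1}(x)\big] \tag{5}$$

over $U_j$. Work on $\mathcal E$ and the event of Lemma A.5. Then $\|x-g-s\mathbf 1\|\le2n\omega$ throughout $U_j$. The minimizers have three properties.

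*Endpoints.* Each partial derivative of the quadratic term has magnitude at most $2n(n+1)\omega<n^3\omega$. The penalty therefore forces $x^{j,0}\in B_j$ and $x^{j,1}\in B_{j+1}$. By uniqueness of minimizers, $x^{j,1}=x^{j+1,0}$, where $x^{M+1,0}=x^{1,0}+\mathbf 1$.

*Accuracy.* For $t\le\frac12$, compare (5) with its value at the point of $B_j$ given by Lemma A.5. For $t\ge\frac12$, use $B_{j+1}$. The comparison point has no penalty, and the values of $\gamma\|x-g-s\mathbf 1\|^2$ at the two points differ by at most $4\gamma n^{3/2}\omega\le1$. Hence

$$\|Ax^{j,t}-b_j\|\le\sqrt{\alpha r}+6\sqrt r/M+1\le2\sqrt{\alpha r}. \tag{6}$$

*Continuity.* The objective is γ-strongly convex, and its linear coefficient moves at Euclidean speed at most $3n^{7/2}\omega$. So $t\mapsto x^{j,t}$ is Lipschitz in $\ell_1$, with constant $3n^4\omega/\gamma\le n^{4k+11}$.

Given the labels, each problem (5) has the form treated in Lemma A.4. With positive probability, therefore, the two events above hold, every label is used at most 2n/M times, and all M points $x^{j,0}$ are tame. Round their points y from (3) by Lemma A.1(i), and extend periodically. With (6), this gives the first assertion.

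If $n\le e^{cr}$ with c small, the union bound also makes $x^{j,t}$ tame whenever t is a multiple of $n^{-4k-11}$. Consecutive grid points satisfy $\|x-x'\|_1\le1$. A coordinate where $[x]$ and $[x']$ differ either starts within α of a half-integer or moves by at least α. Thus $\|[x]-[x']\|_1\le5\alpha r+k$.

Join the corresponding points y by segments. Every point of this polygon lies in $U_j$ and within $\ell_1$ distance 7αr of $\mathbb Z^n$. By (3), (6) and convexity, its image under A is within $\sqrt{S/12}+3\sqrt{\alpha r}$ of $b_j$. Sample the polygon finely and round each sample by Lemma A.1(i), keeping $z^j$ and $z^{j+1}$ at the ends. Each rounding moves the image by at most $\sqrt{7\alpha r}$. All images are then within R of $b_j$, and consecutive ones are within $6\sqrt{\alpha r}\le\sqrt\delta$ of each other. □

The last lemma is the classical simplex bound (Rankin, 1955).

**Lemma A.7 (Shortcuts).** *Consider k points z, each satisfying $\|Az-b_j\|\le R$ for some j in a common interval of length 2M/k. Then some pair of them has cost at most δ.*

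*Proof.* The relevant centers differ by at most $6\alpha\sqrt r\le\sqrt{\alpha r}$. After a translation, the images $e_1,\dots,e_k$ therefore have norm at most $R+\sqrt{\alpha r}$. Now use $\sum_{a<b}\|e_a-e_b\|^2\le k\sum_a\|e_a\|^2$ and (2). □

### A.3 Main Results

*Proof of Theorem 4.1(a).* By Lemma A.2, $[n]$ splits into O(L) sets, each of which is either admissible, or short, regular and not small. Indeed, reduction (iii) occurs at most $4\Lambda/\kappa$ times along any branch. We process these sets one after another, so it suffices to handle a set of the second kind in O(1) updates. Apply Lemma A.6 to it.

Take a shortest connection from $z^j$ to $z^{j+1}$ of the kind that lemma provides. Its even-numbered vertices have pairwise costs greater than δ. By Lemma A.7, it has fewer than 2k steps.

Next we find $1\le j_-<j_0<j_+\le2k$ such that $z^{j_0}$ has cost at most δ to both $z^{j_-}$ and $z^{j_+}$. If no such triple existed, each of the 2k points would lack either an earlier or a later neighbor of cost at most δ. One of these two classes would contain k points with pairwise costs above δ. This contradicts Lemma A.7, since $2k\le2M/k$.

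Step from $z^{j_0}$ to $z^{j_+}$, follow the connections to $z^{j_-+M}$, and step to $z^{j_0+M}$. By the ordering of the boxes, every point visited lies between $z^{j_0}$ and $z^{j_0}+\mathbf 1$. Subtracting $z^{j_0}$ gives a binary path from $\mathbf 0$ to $\mathbf 1$ with at most $2kM+2$ updates. □

*Proof of Theorem 4.1(b).* Let J be short, regular and not small, and apply the first part of Lemma A.6 to it. On $\{1,\dots,M+1\}$, draw an edge $j\to j'$ for $j<j'$ whenever $j'=j+1$ or the step $z^j\to z^{j'}$ costs at most δ.

On a shortest path from 1 to M + 1, the even-numbered vertices have pairwise costs above δ. Covering the indices by k intervals and applying Lemma A.7 shows that the path has fewer than $2k^2$ edges. Its increments are nonnegative integer vectors with sum $\mathbf 1$, so they partition J. An inadmissible part must come from consecutive indices. It therefore has at most $4|J|/M$ elements, and it is short because $2R+3\sqrt r/M\le3\sqrt r$.

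Start from Lemma A.2(i) and split recursively, stopping at admissible sets. Use Lemma A.2(ii) for small sets, Lemma A.2(iii) for the remaining irregular sets, and the construction above otherwise. A branch contains at most $4\Lambda/\kappa$ irregular splits, because Ψ never increases. It contains at most $1+\log_{M/4}\max\{1,10n/(\eta r)\}$ regular splits.

Since $2k^2\le(M/4)^\beta$, the product of the branching numbers along any branch is $O((1+n/r)^\beta)$. The largest such product bounds the number of leaves below each of the at most 6L initial sets. □

## B ANALYSIS BELOW THE THRESHOLD

### B.1 Setup

Again let ε = 1. Fix an integer k, large in terms of η, and put $\alpha=1/k$ and $p=\lfloor r/k^2\rfloor$. The function φ is even and 1-Lipschitz, and

$$\phi(x)=\frac16-\sum_{l\ge1}\frac{\cos2\pi lx}{\pi^2l^2}. \tag{7}$$

An integer-valued random variable Z with mean x has variance at least φ(x). This follows by taking expectations in $(Z-\lfloor x\rfloor)(Z-\lfloor x\rfloor-1)\ge0$.

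### B.2 Lemmas

**Lemma B.1 (Drift cancels resonance).** *Let p be large and let q be an integer with $k^2\le q\le e^{\alpha^2p}$. There are $a_1,\dots,a_p\in\{q+1,\dots,2q\}$ such that*

$$\frac1p\sum_{j=1}^p\phi(ta_j)+\frac{t^2}6\ge\frac16-4\alpha\qquad\text{whenever }|t|\ge2k/q. \tag{8}$$

*Proof.* Put $u=k/q\le\alpha$. It suffices to treat $t\in[2u,1]$. Let a be uniform on $\{q+1,\dots,2q\}$, and call l *resonant* if $\operatorname{dist}(lt,\mathbb Z)<u$.

For nonresonant l, summing a geometric series gives $|\mathbb E\cos2\pi lta|\le1/(2qu)=\alpha/2$.

For resonant l, let $\nu_l$ be the integer nearest to lt. Since $t\ge2u$, these integers are positive and distinct. They also satisfy $lt\ge(1-u)\nu_l$. Therefore

$$\sum_{l\text{ resonant}}\frac1{\pi^2l^2}\le\frac{t^2}{(1-u)^2}\sum_{\nu\ge1}\frac1{\pi^2\nu^2}\le\frac{t^2}6+\alpha .$$

By (7), $\mathbb E\phi(ta)+t^2/6\ge1/6-2\alpha$.

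Draw the $a_j$ independently. For fixed t, Hoeffding's inequality bounds the probability of a downward deviation by α by $e^{-32\alpha^2p}$. The left side of (8) is 3q-Lipschitz on $[0,1]$. A union bound over a grid of at most $3kq+1$ points completes the proof. □

### B.3 Main Results

*Proof of Theorem 4.2.* Put $q=\lfloor n/(2r)\rfloor$. If $q<k^2$, the lower bound is trivial for small c, using any instance with D = r/6. Otherwise, for c small, Lemma B.1 supplies a vector $a=(a_j)$.

For an array $y\in\mathbb R^{p\times k^2}$, let $\bar y\in\mathbb R^p$ be its vector of row means, and put $t(y)=\langle\bar y,a\rangle/\|a\|^2$. Define

$$\Phi(y)=\frac1{1+\alpha}\Big[\sum_{j,i}(y_{ji}-\bar y_j)^2+k^3\|\bar y-t(y)a\|^2\Big]+\frac r6\,t(y)^2 .$$

This is a positive semidefinite quadratic form in at most r variables. Hence $\Phi(y)=\|\sum_{j,i}y_{ji}v_{ji}\|^2$ for some vectors $v_{ji}\in\mathbb R^r$. Evaluating Φ at a coordinate vector gives, for large r,

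$$\|v_{ji}\|^2\le\frac{1-\alpha^2+\alpha}{1+\alpha}+\frac3r\le1 .$$

Let A contain $a_j$ copies of each $v_{ji}$. This uses at most $2qr\le n$ columns, and we pad with zero columns. The full transition corresponds to $y_{ji}=a_j$, which has t = 1 and cost D = r/6.

Any update, with or without revivals, changes the counts of these copies by an integer array y. Write $t=t(y)$. The variance bound, the Lipschitz property of φ, and the inequality $kx^2-|x|\ge-\alpha/4$ give

$$\Phi(y)\ge\frac{k^2}{1+\alpha}\sum_j\big[\phi(\bar y_j)+k(\bar y_j-ta_j)^2\big]+\frac{rt^2}6\ge\frac{k^2p}{1+\alpha}\Big[\frac1p\sum_j\phi(ta_j)+\frac{t^2}6-\frac\alpha4\Big].$$

If $|t|\ge2k/q$, then by (8) this exceeds $(1/6-\eta)r$, once k and then r are large enough. Every feasible update therefore has $|t|<2k/q$. Since t is linear, its values along a complete path sum to 1. Consequently

$$N_\delta\ge\frac q{2k}\ge\frac n{8kr}.$$

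For the matching upper bound, take any instance with $\delta\ge\eta r$. Apply Lemma A.1(iii) until $2^h$ first reaches $\max\{3L,20n/(\eta r)\}$. This produces $O(L+n/r)$ sets, each of which is small and either admissible or short. Lemma A.2(ii), whose proof uses only $\delta\ge\eta r$, splits each short one into $O_\eta(1)$ admissible sets. □
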